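\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\title[Stationarity of Finite Order as a Path Property]{Stationarity of Finite Order as a Path Property: What One Path Can Reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many stationarity tests take second-order stationarity as their null hypothesis. We determine what one path can reveal about this hypothesis when no mixing is assumed. The observations may lie in any compact set, or be real with a given bound on the null second moment. For every sample size, a critical region of size $0<\alpha<1/4$ is contained in one of size at most $8\alpha/(1-4\alpha)$ that thresholds the output energy of a bank of linear filters. On an infinite path, an arbitrary alternative escapes all tests of vanishing size if and only if every bank of finite gain has almost surely finite energy. We then solve the detection problem for stationarity of every order $k\ge2$, against finitely dependent alternatives with bounded $k$-th moments. Such an alternative is detectable if and only if some moment of degree at most $k/2$, as a function of time, is not a superposition of waves of finite total amplitude. In particular, these superpositions are exactly the paths that cannot be rejected at arbitrarily small levels, whatever the order. An example at order four shows that the finite-sample form of the criterion fails for general dependent alternatives.
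\end{abstract}

\maketitle

\section{Motivation}

A time series is usually observed once, so a stationarity test is a rule for sorting single paths. \cite{sw} asked which features of a path such a rule can rely on. They described a set $A$ of paths, through conditions on frequencies, tightness and ergodicity, which carries every strictly stationary law. They also proved that a regular test, applied to a moving window of a path in $A$, rejects with a limiting frequency no larger than its size.

As they point out, many of the standard tests concern only second-order stationarity. Among these are the tests of \cite{ps}, \cite{ds} and \cite{nason}, and more recently that of \cite{hl}. Such tests are calibrated under further assumptions, for instance linearity or weak dependence. This leaves a basic question. Which paths, and which alternatives, can be rejected on the strength of second-order stationarity alone? The same question arises for stationarity of order $k$, meaning shift invariance of all moments of degree at most $k$. Three examples indicate what is at stake.

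\begin{example}
Let $X_t=\sigma_t\varepsilon_t$, with independent fair signs $\varepsilon_t$ and arbitrary $\sigma_t\in[0,1]$. Toss one coin, and on tails replace every $\sigma_t$ by $(1-\sigma_t^2)^{1/2}$. The result is white noise. Hence a test of second-order stationarity of size $\alpha$ has power at most $2\alpha$ against $\X$.
\end{example}

\begin{example}
Let $x_t=\cos(t\lambda+\omega)$. Choosing the phase among $k+1$ equally spaced values gives the same moments, up to degree $k$, as a uniform phase. So $\x$ has probability at least $1/(k+1)$ under a law that is stationary of order $k$. If $\x$ is not periodic, it has probability zero under every strictly stationary law.
\end{example}

\begin{example}\label{ex:step}
Let $n=2t_0+1$, and let $x_t=-1$ for $t<t_0$ and $x_t=1$ for $t_0\le t<n$. The filter with coefficients $a_t=1/(t-t_0)$, $a_{t_0}=0$, has a frequency response bounded uniformly in $n$. Its output has bounded second moment for every second-order stationary series in $[-1,1]$, and it is of order $\log n$ on $\x$. So $\x$ can be rejected at level $O(1/\log^2n)$.
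\end{example}

In the first two examples the alternative $Q$ is \emph{covered} by a null law $P$, in the sense that $Q\le cP$. Every test of size $\alpha$ then has power at most $c\alpha$. In the third, a linear filter exposes the alternative. The goal of this paper is to show that these two mechanisms are exhaustive, in the settings described next.

At order two we allow arbitrary alternatives. The observations take values in a compact set, for example a two-point set, or they are real and the null second moment is at most one. We prove that banks of linear filters form a complete class of tests, up to a constant factor in the size that depends neither on the sample size nor on the state space (Theorem \ref{t:complete}). For an infinite path and any alternative, a most powerful test of size zero rejects when a single countable bank has infinite energy. Tests of vanishing size do no better in the limit (Theorem \ref{t:infinite}).

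At every order $k\ge2$ we settle the problem for finitely dependent alternatives with bounded $k$-th moments (Theorem \ref{t:order}). Only the moments of degree at most $k/2$ matter. The alternative is undetectable if each of them, as a function of time, is a superposition of waves of finite total amplitude. Otherwise it is detectable without error. Thus a change of variance cannot be detected before order four. A moving average with Lipschitz time-varying coefficients cannot be detected at any finite order, even if it is completely specified. Also, the paths that no test can reject at arbitrarily small levels are the same for all $k\ge2$ (Corollary \ref{c:paths}). They are the superpositions of the waves which, as Shen and Wirjanto argued on intuitive grounds, should never be rejected.

These statements have limits. The bounds on power have the form $c\alpha$, so they are informative for small $\alpha$, and we have not optimized the constants. They do not contradict the validity of the cited tests under their own assumptions. For $k\ge4$ we do not characterize all alternatives. Proposition \ref{p:four} shows that at order four the analogue of the complete class theorem, with quadratic filters, is false.

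The closest earlier work is the dilation theory of harmonizable processes \citep{abreu,niemi,ms}, from which we take the domination of a covariance by a stationary one. When $S=\R$ in the notation below, our second-order results follow quickly from that theory and from arguments in the spirit of \cite{maurey}. The difficulty at order two is to stay inside a bounded state space. General duality for moment constraints \citep{lrr} bounds a test by a polynomial that is nonnegative on the state space, but such a polynomial need not be a sum of squares. Moreover, no universal multiple of the off-diagonal part of a general correlation matrix can be realized by signs \citep{ammn}. We get around this by a variant of the rounding of \cite{krivine}, in which the stationary part of the covariance is left free. The white-noise case is related to the classical problem of extending a system of functions to an orthonormal one; see \cite{olevskii}. Repairing moments by mixing is familiar for $k$-wise independence \citep{agm,narayanan}, and Lemma \ref{l:polymer} is a standard positivity argument for polymer systems \citep{gk,ss}. To our knowledge the complete class theorem for bounded data, the criterion at every order, and the example at order four are new.

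The paper is organized as follows. Section 2 fixes the null hypotheses and introduces filter banks. Section 3 proves two covering theorems. Section 4 derives the results on tests and paths.

\section{Basic Set-up}

The index set $I$ is either $\{0,\dots,n-1\}$ or $\N$. The state space $S$ is either $\R$ or a compact subset of $[-1,1]$ containing $-1$ and $1$. Every compact set with at least two points can be brought to this form by an affine map. We write $\X=\{X_t\}_{t\in I}$ for the coordinate process on $S^I$. The following notion is standard; see \cite{priestley}.

\begin{definition}
A law on $S^I$ is \textbf{stationary of order $k$} if $\E|X_t|^k<\infty$ for all $t$ and
$$\E X_{t_1}\cdots X_{t_j}=\E X_{t_1+1}\cdots X_{t_j+1}$$
whenever $j\le k$ and all the indices, which may repeat, lie in $I$. We denote by $\cP_k$ the set of such laws with $\E X_0^{2j}\le1$ for $2j\le k$.
\end{definition}

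The last condition is automatic for compact $S$. For $S=\R$ it fixes the scale.

A test is a measurable map $T:S^I\to[0,1]$. Its \textbf{size at order $k$} is $\sup_{P\in\cP_k}\E_PT$, and its power against $Q$ is $\E_QT$. The case $I=\N$ includes sequential tests, and also fixed-sample tests whose null hypothesis concerns the whole infinite series. For $I=\N$ we call $Q$ \textbf{undetectable} at order $k$ if $Q\ll P$ for some $P\in\cP_k$. The largest power of a test of size $\alpha$ then tends to zero with $\alpha$. We call $Q$ \textbf{perfectly detectable} at order $k$ if some event of $Q$-probability one is null for every law that is stationary of order $k$.

A \textbf{filter} is a finitely supported real sequence $a$ on $I$. We put
$$a(\x)=\sum_ta_tx_t,\qquad \hat a(\lambda)=\sum_ta_te^{it\lambda}.$$
A \textbf{bank} is a finite or countable family of filters $a_j$. We identify it with its energy $q$, and define
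$$q(\x)=\sum_ja_j(\x)^2,\qquad \gain(q)=\sup_\lambda\sum_j|\hat a_j(\lambda)|^2 .$$
The banks of gain at most one form a convex set. A positive semidefinite Toeplitz matrix has a spectral measure, so
\begin{equation}\label{e:bank}
\E_Pq\le\gain(q)\,\E_PX_0^2\qquad\text{if $P$ is stationary of order two.}
\end{equation}
For a finite measure $Q$ on $\R^I$, define
$$M(Q)=\sup\Big\{\int q\,dQ:\ \gain(q)\le1\Big\}.$$
Finite banks give the same supremum.

For a real sequence $f$ on an interval of integers, let $\|f\|_B$ be the supremum of $|a(f)|$ over filters supported on that interval with $\sup|\hat a|\le1$. We write $B$ for the set of sequences on $\N$ with $\|f\|_B<\infty$. These are the real Fourier--Stieltjes sequences. Note that $M(\delta_\x)=\|\x\|_B^2$, since $q(\x)^{1/2}$ is the output of a filter $\sum_ju_ja_j$ with $\sum_j u_j^2=1$.

For symmetric kernels on $I$, we write $K\preceq K'$ if $K'-K$ is positive semidefinite. The next lemma is classical.

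\begin{lemma}\label{l:basic}
(a) The number $\|f\|_B$ is the least total mass of a positive measure $\sigma$ with
$$f(t)=\int\cos(t\lambda+\omega)\,\sigma(d\lambda,d\omega).$$
Also $\|fg\|_B\le\|f\|_B\|g\|_B$ and $\|f\|_\infty\le\|f\|_B\le\|f\|_{\ell^2}$. Translation and restriction do not increase the norm.

(b) Let $Q$ be a law with $M=M(Q)<\infty$, and put $K(s,t)=\E_QX_sX_t$. There is a positive semidefinite kernel $\rho$, depending only on $s-t$, with $\rho(t,t)=1$ and $K\preceq M\rho$.
\end{lemma}

\begin{proof}
(a) Extend the real-linear functional $\hat a\mapsto a(f)$ to all continuous complex functions on the circle, keeping its norm. The extension is $\operatorname{Re}\int\cdot\,d\nu$ for a complex measure $\nu$, whose polar decomposition gives $\sigma$. Conversely, every wave has norm at most one. A product of two waves is the average of two waves, and $\|a\|_{\ell^2}\le\sup|\hat a|$. The other claims follow.

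(b) As $q$ ranges over finite banks, the functions $M\sum_j|\hat a_j|^2-\E_Qq$ form a convex cone, and each has a nonnegative maximum. Separate this cone from the open cone of strictly negative continuous functions. We obtain a probability measure $\nu$ with $\E_Qa(\X)^2\le M\int|\hat a|^2d\nu$ for all filters $a$. Take $\rho(s,t)=\int\cos((s-t)\lambda)\,d\nu$.
\end{proof}

Higher moments require some more notation. A \textbf{pattern} is a nonzero finitely supported map $\gamma:\mathbb Z\to\N$. Its degree is $|\gamma|=\sum_s\gamma_s$, and $\gamma+t$ denotes its translate by $t$. A \textbf{shape} is a pattern whose support has least element $0$. For a shape $\gamma$ and for those $t$ with $\supp(\gamma+t)\subset I$, put
$$Y^\gamma_t=\prod_sX_{t+s}^{\gamma_s},\qquad f_\gamma(t)=\E_QY^\gamma_t,\qquad c_\gamma(t)=\operatorname{cum}_Q\big(X_{t+s}^{\gamma_s}:s\in\supp\gamma\big).$$
We call $f_\gamma$ and $c_\gamma$ the moment and cumulant functions of $Q$. If $2|\gamma|\le k$, then $\mathbf Y^\gamma$ is stationary of order two under every law that is stationary of order $k$. Under a law in $\cP_k$ its second moment is at most one, by H\"older's inequality.

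Finally, we use the minimax theorem in the following form \citep{sion}. Suppose a real function on a product of two convex sets is affine in each variable. If one of the sets is compact and the function is continuous in that variable, then the supremum and the infimum may be interchanged.

\section{Coverage of Alternatives by Stationary Laws of Finite Order}

Our first theorem computes, up to universal constants, the cost of covering any law by a second-order stationary law on the same state space.

\begin{theorem}\label{t:cover2}
Let $Q$ be a law on $S^I$ with $M=M(Q)<\infty$. There is $P\in\cP_2$ such that
$$Q\le(4+8M)P.$$
Conversely, if $Q\le cP$ with $P\in\cP_2$, then $c\ge M$.
\end{theorem}

The proof adds to $Q$ a law that cancels the nonstationary part of its second moments. The next lemma produces such a law with values $\pm1$. Products and functions of kernels are taken entrywise.

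\begin{lemma}\label{l:round}
There is a power series $G$ with nonnegative coefficients, $G(0)=0$ and $G(1)\le3/5$, with the following property. If $0\preceq\kappa\preceq\rho$ and $\rho(t,t)\le1$ for all $t$, then there is a centered process $\mathbf W$ with values $\pm1$ such that
$$\E W_sW_t=\frac2\pi\arcsin G(\rho(s,t))-\frac14\kappa(s,t),\qquad s\ne t.$$
\end{lemma}

\begin{proof}
Let $\epsilon=\pi/8$, and consider the map on power series
$$(\Phi G)(x)=G(x)(\cosh\epsilon x-1)+\Big(2-\sqrt{1-G(x)^2}\Big)\sinh\epsilon x .$$
The series $2-\sqrt{1-y^2}$ has nonnegative coefficients. Hence the iterates of $\Phi$, started at $0$, increase coefficientwise. Their values at $x=1$ stay below $3/5$, because
$$\tfrac35(\cosh\epsilon-1)+\tfrac65\sinh\epsilon<0.54 .$$
Their limit $G$ satisfies $G=\Phi G$, $G(0)=0$ and $G(1)\le3/5$.

All entries of $\rho$ and $\kappa$ lie in $[-1,1]$. Define
\begin{align*}
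\Sigma&=\sin\big(\arcsin G(\rho)-\epsilon\kappa\big)\\
&=G(\rho)+G(\rho)(\cos\epsilon\kappa-1)-\sqrt{1-G(\rho)^2}\,\sin\epsilon\kappa\\
&=G(\rho)+\sum_{i\ge0,\,j\ge1}b_{ij}\rho^i\kappa^j .
\end{align*}
The series $\sum|b_{ij}|x^{i+j}$ is bounded coefficientwise by $\Phi G=G$. By the Schur product theorem, $0\preceq\rho^i\kappa^j\preceq\rho^{i+j}$. Therefore
$$\Sigma\succeq G(\rho)-\sum|b_{ij}|\rho^{i+j}\succeq0 .$$

The diagonal entries of $\Sigma$ are at most one. Raise them to one, and let $W_t$ be the signs of a centered Gaussian process with the resulting covariance. Then $\E W_sW_t=\frac2\pi\arcsin\Sigma(s,t)$ for $s\neq t$. This is the required formula, since $\arcsin(3/5)+\epsilon<\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cover2}]
The converse follows from \eqref{e:bank}. If $M=0$, then $\X=0$ almost surely and we take $P=Q$. Otherwise take $K$ and $\rho$ from Lemma \ref{l:basic}, and put $\kappa=K/M$.

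Suppose first that $S=\R$. Let $Q'$ be the law of $-\X$, and $N$ the centered Gaussian law with covariance $\rho-\kappa$. Then $P=(Q+Q'+2MN)/(2+2M)$ is centered, with covariance $M\rho/(1+M)$. This proves the claim.

Now let $S$ be compact, and let $e$ be a point of $S$ nearest to $0$. Thus $e^2\le K(t,t)\le1$. We use three auxiliary laws on $S^I$.
\begin{enumerate}
\item To sample $Q'$, draw $\X$ from $Q$, and then draw conditionally independent signs with means $-X_t$. The means under $Q'$ are opposite to those under $Q$. The off-diagonal second moments are $K(s,t)$.
\item Under $Q''$ the coordinates are independent and centered, take values in $\{-1,e,1\}$, and satisfy $\E(1-X_t^2)=\frac12(K(t,t)-e^2)$. If $|e|=1$, use fair signs. If $|e|<1$, the mass required at $e$ is at most $1/2$, so the remaining mass can be split between $\pm1$ to make the mean zero.
\item $N$ is the law of the process in Lemma \ref{l:round}.
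\end{enumerate}
Consider the measure $\mu=Q+Q'+2Q''+8MN$, of total mass $4+8M$. We have $\int x_t\,d\mu=0$ and $\int(1-x_t^2)\,d\mu=1-e^2$. For $s\ne t$,
\begin{align*}
\int x_sx_t\,d\mu&=2K(s,t)+8M\Big(\frac2\pi\arcsin G(\rho(s,t))-\frac{K(s,t)}{4M}\Big)\\
&=\frac{16M}\pi\arcsin G(\rho(s,t)),
\end{align*}
which depends only on $s-t$. So $P=\mu/(4+8M)$ belongs to $\cP_2$.
\end{proof}

If $K\preceq\sigma^2\mathrm{Id}$, the same proof applies with $M$ replaced by $\sigma^2$ and $\rho=\mathrm{Id}$. The covering law is then white noise. For binary data it is a pairwise independent sequence.

We turn to an arbitrary order. For a law $Q$ with finite $k$-th moments, define
$$\Lambda_k(Q)=\sum_{|\gamma|\le k/2}\|c_\gamma\|_B+\sum_{k/2<|\gamma|\le k}\|c_\gamma\|_\infty ,$$
where both sums run over shapes. The cumulants of high degree are only required to be summable over the lags. Their dependence on time is unrestricted.

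\begin{theorem}\label{t:coverk}
Let $k\ge2$, and let $Q$ be a law on $S^I$ with finite $k$-th moments and $\Lambda=\Lambda_k(Q)<\infty$. There is $P\in\cP_k$ such that
$$Q\le C(1+\Lambda)^kP,$$
where $C$ depends only on $k$ and $S$.
\end{theorem}

We first construct processes with prescribed small cumulants. Let $k'=\min(k,|S|-1)$, and let $\pi_0$ be the uniform law on $k'+1$ points of $S\cap[-1,1]$. For $1\le j\le k'$, put $\psi_j(x)=x^j-\int x^jd\pi_0$. Since $1,\psi_1,\dots,\psi_{k'}$ is a basis of the functions on $\supp\pi_0$, there are functions $\chi_j$ on this set with
$$\int\chi_j\,d\pi_0=0,\qquad\int\chi_j\psi_i\,d\pi_0=\mathbf 1_{\{i=j\}}.$$

Call a pattern \emph{admissible} if it is supported in $I$, has degree at most $k$, and has entries at most $k'$. For such a pattern put $\psi_\gamma(\x)=\prod_{t\in\supp\gamma}\psi_{\gamma_t}(x_t)$, and define $\chi_\gamma$ in the same way. On $S^I$, the constants and the $\psi_\gamma$ span the polynomials of degree at most $k$. Indeed, if $k'<k$, then $S$ has $k'+1$ points and higher powers reduce to lower ones. So stationarity of order $k$ amounts to translation invariance of the expectations of the $\psi_\gamma$.

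An \emph{array} is a real function $\phi$ on admissible patterns. We put
$$\|\phi\|=\sum_{\text{shapes }\gamma}\ \sup_t|\phi(\gamma+t)|,\qquad
\Pi_\gamma(\phi)=\sum_{\mathcal B}\prod_{J\in\mathcal B}\phi(\gamma|_J),$$
where $\mathcal B$ runs over the partitions of $\supp\gamma$. Each $\Pi_\gamma$ is a polynomial of degree at most $k$ in $\phi$.

\begin{lemma}\label{l:polymer}
There is $\epsilon_0=\epsilon_0(k,S)>0$ such that each array with $\|\phi\|\le\epsilon_0$ determines, measurably, a law $\mu_\phi$ on $(\supp\pi_0)^I$ with $\int\psi_\gamma\,d\mu_\phi=\Pi_\gamma(\phi)$ for all admissible $\gamma$.
\end{lemma}

\begin{proof}
Let $b\ge1$ bound all the $|\chi_j|$, and put $\epsilon_0=1/(k(2b)^k)$. For finite $V\subset I$, define
$$D_V(\x)=\sum_{\Gamma}\prod_{\gamma\in\Gamma}\phi(\gamma)\chi_\gamma(\x).$$
Here $\Gamma$ runs over the families of admissible patterns with disjoint supports in $V$, including the empty family. For $s\in V$,
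\begin{equation}\label{e:rec}
D_V=D_{V\setminus\{s\}}+\sum_{\gamma:\ s\in\supp\gamma\subset V}\phi(\gamma)\chi_\gamma D_{V\setminus\supp\gamma}.
\end{equation}

We show by induction on $|V|$ that $D_V\ge\frac12D_{V\setminus\{s\}}>0$. The induction hypothesis gives $0<D_{V\setminus\supp\gamma}\le2^{k-1}D_{V\setminus\{s\}}$ for each term of the sum. A shape has at most $k$ translates containing $s$. So the sum in \eqref{e:rec} is at most $k\|\phi\|b^k2^{k-1}D_{V\setminus\{s\}}\le\frac12D_{V\setminus\{s\}}$ in absolute value. This proves the claim.

Integrating \eqref{e:rec} in $x_s$ against $\pi_0$ gives $D_{V\setminus\{s\}}$. Thus the $D_V$ are consistent probability densities with respect to $\pi_0^V$, and they define $\mu_\phi$. To integrate $\psi_\gamma$, take $V=\supp\gamma$. By the choice of the $\chi_j$, a family $\Gamma$ contributes only if its members are the restrictions of $\gamma$ to the blocks of a partition of $V$. This gives $\Pi_\gamma(\phi)$.
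\end{proof}

\begin{proof}[Proof of Theorem \ref{t:coverk}]
Let $c(\gamma)$ be the joint cumulant under $Q$ of the variables $\psi_{\gamma_t}(X_t)$, $t\in\supp\gamma$. The moment--cumulant formula reads
$$\E_Q\psi_\gamma=\Pi_\gamma(c).$$
Write $c=c^{\rm lo}+c^{\rm hi}$, where $c^{\rm lo}$ is the part on patterns of degree at most $k/2$. Let $\Lambda_1$ be the sum over shapes of the $B$-norms of the sequences $t\mapsto c^{\rm lo}(\gamma+t)$, and let $\Lambda_2=\|c^{\rm hi}\|$. Centering changes only the one-site cumulants, and changes them by constants in $[-1,1]$. Hence $\Lambda_1+\Lambda_2\le\Lambda+k$.

\emph{Step 1: a random array correlated with $c$.} By Lemma \ref{l:basic}, each sequence $t\mapsto c^{\rm lo}(\gamma+t)$ has a representing measure $\sigma_\gamma$, and these have total mass $\Lambda_1$. Draw a triple $(\gamma,\lambda,\omega_0)$ from these measures, normalized by $\Lambda_1$. Independently, draw a uniform phase $\omega$ and a fair sign $\eta$. Put
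$$\xi^{\rm lo}(\gamma+t)=\cos(t\lambda+\omega)$$
on the translates of the chosen shape, and $\xi^{\rm lo}=0$ on all other patterns. Put $\xi^{\rm hi}=\eta c^{\rm hi}/\Lambda_2$. If $\Lambda_1$ or $\Lambda_2$ vanishes, the corresponding array is taken to be zero. Define
$$\xi=\tfrac12(\xi^{\rm lo}+\xi^{\rm hi}),\qquad h=4\Lambda_1\cos(\omega-\omega_0)+2\Lambda_2\eta,$$
omitting the first term of $h$ if $\Lambda_1=0$. The average over $\omega$ of $2\cos(\omega-\omega_0)\cos(t\lambda+\omega)$ is $\cos(t\lambda+\omega_0)$. Consequently
$$\|\xi\|\le1,\qquad|h|\le4(\Lambda+k),\qquad\E[h\xi]=c .$$

\emph{Step 2: a null law.} Take independent copies $(\xi_l,h_l)$, $1\le l\le k$, and independent variables $s_l$, uniform on $[-1,1]$. With $\epsilon=\epsilon_0/k$, let
$$\Xi=\epsilon\sum_{l=1}^ks_l\xi_l,\qquad P_0=\E\,\mu_\Xi .$$
We claim that $P_0\in\cP_k$. A partition of a pattern of degree at most $k$ has at most one block of degree greater than $k/2$. The term of $\Pi_\gamma(\Xi)$ for a partition with such a block is therefore linear in the signs $\eta_l$, and has mean zero. The other terms involve only the $s_l\xi_l^{\rm lo}$. Their means are invariant under translation of $\gamma$, because a translation merely rotates the uniform phases. Since $P_0$ lives on $[-1,1]^I$, the claim follows.

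\emph{Step 3: recovering the moments of $Q$.} Choose polynomials $g_0,g_1$, depending only on $k$, such that $\E[g_i(s_1)s_1^j]=\mathbf 1_{\{i=j\}}$ for $0\le j\le k$. Put
$$H=\sum_{r=0}^k\frac{1}{r!\,\epsilon^r}\prod_{l\le r}g_1(s_l)h_l\prod_{l>r}g_0(s_l).$$
Then $|H|\le H_0:=C(1+\Lambda)^k$ for a suitable $C=C(k,S)\geq1$.

Let $0\le j\le k$, and expand a product $\Xi(\gamma^1)\cdots\Xi(\gamma^j)$ in the variables $s_l$. When multiplied by the $r$-th summand of $H$, a term has nonzero mean only if it contains each of $s_1,\dots,s_r$ exactly once and contains no other $s_l$. This forces $r=j$, and leaves $j!$ terms. By Step 1,
$$\E\big[H\,\Xi(\gamma^1)\cdots\Xi(\gamma^j)\big]=c(\gamma^1)\cdots c(\gamma^j).$$
Thus $\E H=1$ and $\E[H\,\Pi_\gamma(\Xi)]=\Pi_\gamma(c)$. In other words, the signed measure $\E[H\mu_\Xi]$ has the same moments as $Q$ up to degree $k$. Therefore
$$P=\frac1{H_0}\Big(Q+\E\big[(H_0-H)\mu_\Xi\big]\Big)$$
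is a probability measure on $S^I$ with the same moments as $P_0$ up to degree $k$. Hence $P\in\cP_k$ and $Q\le H_0P$.
\end{proof}

\section{Results of Stationarity Tests of Finite Order}

By \eqref{e:bank} and Markov's inequality, each bank of gain at most one gives a test: the region $\{q\ge1/\alpha\}$ has size at most $\alpha$ at order two. Up to a constant factor in the size, no other tests are needed.

\begin{theorem}\label{t:complete}
Let $I$ be finite, and let $T$ be a test of size at most $\alpha>0$ at order two. There is a bank $q$ of gain at most one such that
$$T(\x)\le\alpha\,(4+8q(\x))\qquad\text{for all }\x\in S^I.$$
In particular, if $\alpha<1/4$, every critical region of size at most $\alpha$ is contained in a region $\{q\ge(1-4\alpha)/(8\alpha)\}$, whose size is at most $8\alpha/(1-4\alpha)$.
\end{theorem}

The bank depends only on the test. It therefore serves against all alternatives at once.

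\begin{proof}
The banks of gain at most one correspond to the positive semidefinite matrices $\Sigma$ with $\sum_{s,t}\Sigma_{st}\cos((s-t)\lambda)\le1$ for all $\lambda$. These have trace at most one, so they form a compact convex set. Let $F\subset S^I$ be finite. For each law $Q$ on $F$, Theorem \ref{t:cover2} gives
$$\E_QT\le\alpha(4+8M(Q))=\max_q\E_Q\big[\alpha(4+8q)\big].$$
By the minimax theorem, one bank satisfies the required inequality on all of $F$. By compactness, one bank satisfies it on $S^I$.
\end{proof}

For an infinite path the constants disappear, and the answer is exact.

\begin{theorem}\label{t:infinite}
Let $Q$ be any law on $S^{\N}$. There are a countable bank $q$ of gain at most one and a law $P\in\cP_2$ such that the restriction of $Q$ to $\{q<\infty\}$ is absolutely continuous with respect to $P$. Consequently:
\begin{enumerate}
\item the region $\{q=\infty\}$ is null for every second-order stationary law;
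\item as $\alpha\downarrow0$, the supremum of the power against $Q$ of the tests of size at most $\alpha$ at order two tends to $Q(q=\infty)$;
\item $Q$ is undetectable at order two if and only if every bank of finite gain has $Q$-almost surely finite energy.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose events $F_1,F_2,\dots$ with $M(Q|_{F_j})<\infty$, such that their union $F$ has the largest possible probability among countable unions of this kind. Apply Theorem \ref{t:cover2} to the conditional laws on the $F_j$ of positive probability, and mix the resulting null laws with positive weights. This gives $P\in\cP_2$ with $Q|_F\ll P$. If $Q(F)=0$, any $P\in\cP_2$ will do. It remains to find a bank that is infinite almost everywhere for $Q'=Q|_{F^c}$.

Let $\mathcal D$ be the set of laws $\mu$ on $\R^{\N}$ with $M(\mu)\le1$. It is convex. It is tight, since its members have second moments at most one. It is weakly closed, since finite banks are continuous and nonnegative. So it is compact. The measure $Q'$ is singular to each $\mu\in\mathcal D$. Otherwise $Q$ would be at most a multiple of $\mu$ on some subset of $F^c$ of positive probability, contradicting the choice of $F$.

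By singularity, for each $\mu\in\mathcal D$ the infimum of
$$\int T\,d\mu+\int(1-T)\,dQ'$$
over continuous $T:\R^{\N}\to[0,1]$ is zero. Fix $\delta\in(0,1)$. By the minimax theorem, one such $T$ makes this expression at most $\delta/4$ for all $\mu\in\mathcal D$. Choosing a compact subset $C$ of $\{T\ge1/2\}$, we obtain
$$Q'(C^c)\le\delta,\qquad\sup_{\mu\in\mathcal D}\mu(C)\le\delta/2 .$$

If $\nu$ is a law on $C$ and $M'=\max(1,M(\nu))$ is finite, then $\nu/M'+(1-1/M')\delta_{\mathbf 0}$ belongs to $\mathcal D$. Hence $M(\nu)\ge2/\delta$ for every law $\nu$ on $C$. The laws on $C$ form a compact set. A second use of the minimax theorem gives a finite bank of gain at most one whose energy is at least $1/\delta$ on $C$.

Let $q_j$ be this bank for $\delta=4^{-j}$, and put $q=\sum_{j\ge1}2^{-j}q_j$. By the Borel--Cantelli lemma, $q=\infty$ almost everywhere for $Q'$. This proves the main assertion. Statement (1) follows from \eqref{e:bank}, and (2) follows from (1) and absolute continuity. For (3), use \eqref{e:bank} in one direction and the main assertion in the other.
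\end{proof}

We now consider every order. A law is $m$-dependent if $\{X_s\}_{s\le t}$ and $\{X_s\}_{s>t+m}$ are independent for each $t$. Call a shape \emph{$m$-connected} if consecutive points of its support are at distance at most $m$. There are finitely many such shapes of each degree.

\begin{theorem}\label{t:order}
Let $k\ge2$, and let $Q$ be an $m$-dependent law on $S^I$ with $\sup_t\E_Q|X_t|^k\le\beta<\infty$. Put
$$L=\max\big\{\|f_\gamma\|_B:\ \gamma\text{ an $m$-connected shape},\ |\gamma|\le k/2\big\}.$$
There is a constant $C$, depending only on $k,m,\beta$ and $S$, for which the following hold.
\begin{enumerate}
\item If $L<\infty$, then $Q\le C(1+L)^{k^2}P$ for some $P\in\cP_k$. So each test of size $\alpha$ at order $k$ has power at most $C(1+L)^{k^2}\alpha$.
\item If $0<L<\infty$, there is a test of size at most $16/L^2$ at order $k$ and power at least $1-C/L^2$.
\item If $L=\infty$, then $Q$ is perfectly detectable at order $k$.
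\end{enumerate}
\end{theorem}

For an infinite path this is a dichotomy between undetectability and perfect detectability. For a sequence of finite samples, with $k,m,\beta$ and $S$ fixed, there are tests with size tending to zero and power tending to one if and only if $L\to\infty$. The criterion is the same for the orders $2r$ and $2r+1$.

\begin{proof}
(1) The cumulant function of a shape that is not $m$-connected vanishes. The other cumulant functions of degree at most $k$ are bounded in terms of $k$ and $\beta$. A cumulant is a polynomial in the moments of subpatterns, and each such moment factors over the $m$-connected components. So a cumulant function of degree at most $k/2$ is a polynomial of degree at most $k/2$ in translates of the functions defining $L$. By Lemma \ref{l:basic}, $\Lambda_k(Q)\le C(1+L)^{k/2}$. Now apply Theorem \ref{t:coverk}.

(2) and (3). Choose a shape attaining the maximum, and write $\mathbf Y=\mathbf Y^\gamma$. Under $Q$ this process is $(k+1)m$-dependent and has bounded second moments. For a filter with $\sup|\hat a|\le1$, we therefore have
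$$\E_Qa(\mathbf Y)=a(f_\gamma),\qquad\operatorname{Var}_Qa(\mathbf Y)\le C\sum_ta_t^2\le C .$$
If $P$ is stationary of order $k$, then \eqref{e:bank} gives $\E_Pa(\mathbf Y)^2\le\E_PY_0^2$. This is finite, and at most one when $P\in\cP_k$.

For (2), choose $a$ with $a(f_\gamma)\ge L/2$, and reject when $a(\mathbf Y)\ge L/4$. Chebyshev's inequality gives both bounds. For (3), choose $a_j$ with $a_j(f_\gamma)\ge4^j$, and reject when $a_j(\mathbf Y)\ge2^j$ for all large $j$. The Borel--Cantelli lemma completes the proof.
\end{proof}

The smallest size of a critical region containing a given path $\x$ is
$$p_k(\x)=\sup_{P\in\cP_k}P(\{\x\}).$$
Thus $p_k(\x)$ is the least $p$-value that any test can assign to $\x$, even a test designed for that path.

\begin{corollary}\label{c:paths}
For every $k\ge2$ and $\x\in S^{\N}$, we have $p_k(\x)>0$ if and only if $\x\in B$. If $S$ is finite, these are exactly the eventually periodic paths. For finite or infinite $I$,
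$$\frac1{4+8\|\x\|_B^2}\le p_2(\x)\le\frac1{\|\x\|_B^2}.$$
\end{corollary}

\begin{proof}
The displayed bounds follow from Theorem \ref{t:cover2} and \eqref{e:bank}, since $M(\delta_\x)=\|\x\|_B^2$. As $p_k\le p_2$, they show that $\x\in B$ is necessary. If $\x\in B$, then $\delta_\x$ is $0$-dependent, and its one-site moment functions are powers of $\x$. These lie in $B$, so Theorem \ref{t:order} gives $p_k(\x)>0$.

By a theorem of \cite{helson}, a Fourier--Stieltjes sequence that takes finitely many values on $\N$ is eventually periodic. Conversely, periodic sequences and finitely supported sequences belong to $B$.
\end{proof}

The set $B$ is quite different from the set $A$ of \cite{sw}. The strictly increasing path $x_t=1-2^{-t}$ and the single peak $(1,0,0,\dots)$ are instances of their first two examples of nonstationary paths. Both lie in $B$, so both have positive probability under stationary laws of each finite order. The following examples apply the theorems to familiar alternatives.

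\begin{example}
Suppose that $Q$ has constant mean $\mu$, and that its covariance matrix has operator norm at most $\sigma^2$. No other restriction is placed on the dependence or on its variation in time. Since
$$\E_Qa(\X)^2\le\mu^2|\hat a(0)|^2+\sigma^2\|a\|_{\ell^2}^2,$$
we have $M(Q)\le\mu^2+\sigma^2$. Every test of size $\alpha$ at order two has power at most $(4+8\mu^2+8\sigma^2)\alpha$, for every sample size.
\end{example}

\begin{example}
Take $n$ independent observations with uniformly bounded $k$-th moments, whose law changes once, at time $\lfloor n/2\rfloor$. Let $\delta_n$ be the largest change in a moment of degree at most $k/2$. A unit step at that time has $B$-norm of order $\log n$. The lower bound is Example \ref{ex:step}, and the upper bound is the $L^1$ norm of the Dirichlet kernel. Hence tests at order $k$ with size tending to zero and power tending to one exist if and only if $\delta_n\log n\to\infty$.
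\end{example}

\begin{example}
Consider the locally stationary model \citep{dahlhaus}
$$X_t=\mu(t/n)+\sum_{j=0}^mb_j(t/n)\varepsilon_{t-j},\qquad0\le t<n,$$
with fixed Lipschitz functions $\mu,b_j$ and i.i.d.\ innovations with finite $k$-th moment. For a sequence $f$ of length at most $n$,
$$\|f\|_B\le\|f\|_\infty+n\max_t|f(t+1)-f(t)| .$$
This is Bernstein's argument: reflect $f$ to make it periodic, apply Parseval's identity to its differences, and use the Cauchy--Schwarz inequality. Thus $L$ is bounded in $n$. At each fixed order, every test of size $\alpha$ has power at most $C\alpha$, uniformly in $n$.

Strict stationarity behaves differently. Let $X_t=b(t/n)\varepsilon_t$, with fair signs and $b$ positive and strictly increasing. The event $\{|X_t|=b(t/n)\text{ for all }t<n\}$ then has probability one. Its first $n$ translates are disjoint, so its probability is at most $1/n$ for every strictly stationary series.
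\end{example}

Theorems \ref{t:complete} and \ref{t:order} suggest that, at order four, sums of squares of quadratic polynomials should form a complete class against all alternatives. We end by showing that this is false. The result is a statistical counterpart of the gap between nonnegative quartics and sums of squares; compare \cite{blekherman}.

\begin{proposition}\label{p:four}
Let $S=\{-1,1\}$ and $I=\{0,\dots,2n-1\}$, and let $U$ be the uniform law on $S^I$. For all large $n$, there are a region $C_n$ of size $O(\sqrt{\log n/n})$ at order four and a law $Q$ on $C_n$ such that
\begin{equation}\label{e:sos}
\E_Qr^2\le2\,\E_Ur^2\qquad\text{for every polynomial $r$ of degree at most two.}
\end{equation}
\end{proposition}

A sum of squares of quadratic polynomials that is at least one on $C_n$ therefore has mean at least $1/2$ under $U$. Moreover, \eqref{e:sos} and \eqref{e:bank} give $\|f_\gamma\|_B\le\sqrt2$ for all shapes of degree at most two. So the finite-sample criterion of Theorem \ref{t:order} also fails when the range of dependence is unrestricted.

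\begin{proof}
Let $N=\lceil10n^2\log n\rceil$, and draw $v_1,\dots,v_N$ independently and uniformly from $\{-1,1\}^n$. Let $C_n$ be the set of paths whose first $n$ coordinates form one of the $v_l$. Under $Q$, choose $l$ uniformly and continue $v_l$ by independent fair signs. We show that this works with probability tending to one. Below, $c_1,c_2,\dots$ are absolute constants.

Let $w(v)$ be the vector of the $D\le n^2$ multilinear monomials of degree at most two in $v$. Then $|w|^2=D$ and $\E ww^\top=\mathrm{Id}$. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp} gives
$$\mathbb P\Big(\Big\|\sum_lw(v_l)w(v_l)^\top\Big\|\ge2N\Big)\le D(e/4)^{N/D}\to0 .$$
Conditioning on the last $n$ coordinates yields \eqref{e:sos}.

For $y\in\{-1,1\}^n$, put $Z(y,v)=n^{-1/2}\sum_ty_tv_t$. For fixed $y$ and uniform $v$, we have $\theta:=\E Z^4=3-2/n$, $\E Z^8\le105$, and $\|Z\|_u\le\sqrt u$ for $u\ge2$. Consider the quartic polynomial
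$$p(y)=21\sqrt{Nn}+\sum_l\big(Z(y,v_l)^4-\theta\big).$$
The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives, for each $y$ and $l_0$,
$$\mathbb P\Big(\sum_{l\ne l_0}\big(Z(y,v_l)^4-\theta\big)\le-20\sqrt{Nn}\Big)\le e^{-400n/210}.$$
There are $2^nN$ pairs $(y,l_0)$. So, with probability tending to one, $p(y)\ge Z(y,v_{l_0})^4$ for all of them. In that case $p\ge0$ on $\{-1,1\}^n$, and $p(v_l)\ge n^2$ for each $l$.

For $\x\in S^I$, write $\x^{(s)}=(x_s,\dots,x_{s+n-1})$ and $W(\x,v)=\frac1n\sum_{s<n}Z(\x^{(s)},v)^4$. If $P\in\cP_4$, then $\E_Pp(\X^{(s)})$ does not depend on $s$. Averaging over $s<n$ gives
\begin{equation}\label{e:size}
n^2P(C_n)\le21\sqrt{Nn}+\max_\x\sum_l\big(W(\x,v_l)-\theta\big).
\end{equation}

Since $Z^2\le n$, Parseval's identity gives
$$W(\x,v)\le\sum_{s<n}Z(\x^{(s)},v)^2\le2\sup|\hat v|^2 .$$
Apply Hoeffding's inequality on a grid of $n^2$ frequencies, and use that $\hat v$ has Lipschitz constant at most $n^2$. With probability tending to one, we get $W(\x,v_l)\le\tau:=c_1n\log n$ for all $\x$ and $l$.

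For fixed $\x$, Minkowski's inequality gives $\|W\|_u\le(4u)^2$ for $u\ge1$. Hence, for integers $j\ge2$,
$$\E\min(W,\tau)^j\le\tau^{j/2-1}\E W^{j/2+1}\le\tau^{j/2-1}(2j+4)^{j+2}\le\frac{j!}2\,c_2\,(c_3\sqrt\tau)^{j-2}.$$
Under this moment condition, Bernstein's inequality \citep[Theorem 2.10]{blm} says that $\sum_l\min(W(\x,v_l),\tau)$ exceeds its mean by $\sqrt{2c_2Nu}+c_3\sqrt\tau\,u$ with probability at most $e^{-u}$. The mean is at most $N\theta$. Take $u=2n$ and a union bound over the $4^n$ paths. With probability tending to one, the right side of \eqref{e:size} is $O(n^{3/2}\sqrt{\log n})$. This proves the bound on the size.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abreu(1970)]{abreu}{\sc Abreu, J.L.} (1970): A note on harmonizable and stationary sequences. {\em Bolet\'in de la Sociedad Matem\'atica Mexicana}, 15, 48--51.

\bibitem[Alon, Goldreich and Mansour(2003)]{agm}{\sc Alon, N., Goldreich, O. and Mansour, Y.} (2003): Almost $k$-wise independence versus $k$-wise independence. {\em Information Processing Letters}, 88, 107--110.

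\bibitem[Alon et al.(2006)]{ammn}{\sc Alon, N., Makarychev, K., Makarychev, Y. and Naor, A.} (2006): Quadratic forms on graphs. {\em Inventiones Mathematicae}, 163, 499--522.

\bibitem[Blekherman(2006)]{blekherman}{\sc Blekherman, G.} (2006): There are significantly more nonnegative polynomials than sums of squares. {\em Israel Journal of Mathematics}, 153, 355--380.

\bibitem[Boucheron, Lugosi and Massart(2013)]{blm}{\sc Boucheron, S., Lugosi, G. and Massart, P.} (2013): {\em Concentration Inequalities}. Oxford University Press.

\bibitem[Dahlhaus(1997)]{dahlhaus}{\sc Dahlhaus, R.} (1997): Fitting time series models to nonstationary processes. {\em Annals of Statistics}, 25, 1--37.

\bibitem[Dwivedi and Subba Rao(2011)]{ds}{\sc Dwivedi, Y. and Subba Rao, S.} (2011): A test for second-order stationarity of a time series based on the discrete Fourier transform. {\em Journal of Time Series Analysis}, 32, 68--91.

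\bibitem[Gruber and Kunz(1971)]{gk}{\sc Gruber, C. and Kunz, H.} (1971): General properties of polymer systems. {\em Communications in Mathematical Physics}, 22, 133--161.

\bibitem[Helson(1955)]{helson}{\sc Helson, H.} (1955): On a theorem of Szeg\H{o}. {\em Proceedings of the American Mathematical Society}, 6, 235--242.

\bibitem[Hill and Li(2022)]{hl}{\sc Hill, J.B. and Li, T.} (2022): A global wavelet based bootstrapped test of covariance stationarity. arXiv:2210.14086.

\bibitem[Krivine(1977)]{krivine}{\sc Krivine, J.-L.} (1977): Sur la constante de Grothendieck. {\em Comptes Rendus de l'Acad\'emie des Sciences de Paris, S\'erie A}, 284, 445--446.

\bibitem[Larsson, Ramdas and Ruf(2025)]{lrr}{\sc Larsson, M., Ramdas, A. and Ruf, J.} (2025): Testing hypotheses generated by constraints. Preprint.

\bibitem[Maurey(1974)]{maurey}{\sc Maurey, B.} (1974): Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. {\em Ast\'erisque}, 11.

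\bibitem[Miamee and Salehi(1978)]{ms}{\sc Miamee, A.G. and Salehi, H.} (1978): Harmonizability, $V$-boundedness and stationary dilation of stochastic processes. {\em Indiana University Mathematics Journal}, 27, 37--50.

\bibitem[Narayanan(2018)]{narayanan}{\sc Narayanan, S.} (2018): Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

\bibitem[Nason(2013)]{nason}{\sc Nason, G.} (2013): A test for second-order stationarity and approximate confidence intervals for localized autocovariances for locally stationary time series. {\em Journal of the Royal Statistical Society, Series B}, 75, 879--904.

\bibitem[Niemi(1975)]{niemi}{\sc Niemi, H.} (1975): On stationary dilations and the linear prediction of certain stochastic processes. {\em Commentationes Physico-Mathematicae}, 45, 111--130.

\bibitem[Olevskii(1975)]{olevskii}{\sc Olevskii, A.M.} (1975): {\em Fourier Series with Respect to General Orthogonal Systems}. Springer.

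\bibitem[Priestley(1981)]{priestley}{\sc Priestley, M.B.} (1981): {\em Spectral Analysis and Time Series}. Academic Press.

\bibitem[Priestley and Subba Rao(1969)]{ps}{\sc Priestley, M.B. and Subba Rao, T.} (1969): A test for non-stationarity of time-series. {\em Journal of the Royal Statistical Society, Series B}, 31, 140--149.

\bibitem[Scott and Sokal(2005)]{ss}{\sc Scott, A.D. and Sokal, A.D.} (2005): The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. {\em Journal of Statistical Physics}, 118, 1151--1261.

\bibitem[Shen and Wirjanto(2015)]{sw}{\sc Shen, Y. and Wirjanto, T.S.} (2015): Stationarity as a path property with applications in time series analysis. arXiv:1505.01163.

\bibitem[Sion(1958)]{sion}{\sc Sion, M.} (1958): On general minimax theorems. {\em Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Tropp(2012)]{tropp}{\sc Tropp, J.A.} (2012): User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12, 389--434.

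\end{thebibliography}
\end{document}
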